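\documentclass[11pt,a4paper]{article}

\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tp}{^\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\OrSp}{\mathrm{OrSp}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Proof of Exactness of the Quadratic Penalty\\ for the Symplectic Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $p$ smallest symplectic eigenvalues of a positive-definite matrix can be found by minimizing a trace under a symplecticity constraint. Wang, Xiao and Liu replaced the constraint by a quadratic penalty. Their main result says that the penalized problem recovers the same eigenspaces precisely when the penalty parameter exceeds the $p$-th symplectic eigenvalue, and that all its second-order stationary points are then global minimizers. We give a short, self-contained proof. A two-line computation shows that stationary points are complex-linear in Williamson coordinates. A polar decomposition then joins each stationary point to a global minimizer by an ellipse on which the objective satisfies a convexity inequality. This rules out spurious second-order stationary points for every positive penalty parameter, without classifying the stationary points or computing the Hessian. The symplectic trace minimization theorem is obtained along the way.
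\end{abstract}

\section{Introduction}

For $k\geq 1$, write
\begin{equation*}
J_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix},
\qquad\text{so that}\qquad J_k\tp=J_k^{-1}=-J_k .
\end{equation*}
Fix $1\leq p\leq n$, and let $\Sp(2p,2n)$ be the set of symplectic matrices, that is, of $X\in\R^{2n\times 2p}$ with $X\tp J_nX=J_p$. Throughout, $A\in\R^{2n\times 2n}$ is symmetric positive definite. Williamson's theorem \cite{Williamson} provides $S\in\Sp(2n,2n)$ such that
\begin{equation}\label{eq:williamson}
S\tp AS=\begin{bmatrix}D&0\\0&D\end{bmatrix},\qquad
D=\Diag(d_1,\dots,d_n),\qquad 0<d_1\leq\dots\leq d_n .
\end{equation}
The numbers $d_j$ depend only on $A$ and are its symplectic eigenvalues. They arise, for instance, in the study of Gaussian quantum states; see \cite{SAGS,WXL} for applications and numerical methods.

\subsection{Symplectic eigenvalues through constrained and penalized optimization}

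The trace minimization theorem of Hiroshima \cite{Hiroshima} and of Bhatia and Jain \cite{BhatiaJain} identifies $d_1+\dots+d_p$ as the optimal value of
\begin{equation}\label{COP}\tag{COP}
\min_{X\in\R^{2n\times 2p}}\ \frac12\inner{X,AX}
\qquad\text{s.\,t.}\qquad X\tp J_nX=J_p,
\end{equation}
where $\inner{X,Y}=\tr(X\tp Y)$. Son, Absil, Gao and Stykel \cite{SAGS} described the critical points of \eqref{COP} and proved that its local minimizers are global. More recently, Peng and Gao \cite{PengGao} analyzed a weighted version of \eqref{COP}, and Xie, Zhu and Tang \cite{XZT} used a complex representation to study a weighted nearest symplectic matrix problem that contains \eqref{COP}. All these works keep the constraint.

Following the model of Wen, Yang, Liu and Zhang \cite{WYLZ} for ordinary eigenvalues, Wang, Xiao and Liu \cite{WXL} introduced the unconstrained problem
\begin{equation}\label{TPM}\tag{TPM}
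\min_{X\in\R^{2n\times 2p}}\ f_\beta(X):=\frac12\inner{X,AX}+\frac{\beta}{4}\bigl\|X\tp J_nX-J_p\bigr\|_F^2,
\qquad \beta>0 .
\end{equation}
The two problems are called \emph{equivalent} when the column spaces of their global minimizers are the same $2p$-dimensional symplectic eigenspaces, those belonging to $d_1,\dots,d_p$. The main result of \cite{WXL} has two parts. First, equivalence holds if and only if $\beta>d_p$, and the global minimizers of \eqref{TPM} then have an explicit form \cite[Proposition~6]{WXL}. Second, for $\beta>d_p$, every second-order stationary point of \eqref{TPM} is a global minimizer \cite[Theorem~7 and Corollary~1]{WXL}. Both parts are derived there from a block decomposition of all stationary points, which rests on the Paige/Van Loan form of a skew-Hamiltonian matrix \cite{VanLoan}.

\subsection{Contributions}

We derive both parts from one observation: in the coordinates \eqref{eq:williamson}, every stationary point satisfies $J_nX=XJ_p$, so it is a complex $n\times p$ matrix written in real form (Lemma~\ref{lem:complex}).

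The first part then reduces to counting orthogonal eigenvectors of $D$. The same count solves \eqref{COP}, which is the case $\beta=\infty$ (Proposition~\ref{prop:min}). The second part follows from a polar decomposition and the convexity of $\|\cdot\|_F^2$ (Theorem~\ref{thm:ellipse}). Its proof is independent of the first part, covers every $\beta>0$, and bounds the negative curvature by the optimality gap. Apart from Williamson's theorem, which defines the $d_j$, we use only Lagrange multipliers, the spectral theorem and the polar decomposition.

Several ideas are borrowed. Multiplying the stationarity equation by $X\tp$ and exploiting symmetry is also the first step of \cite[Theorem~4.3]{SAGS} and \cite[Proposition~2]{WXL}. Global minimizers are identified by comparing stationary values, as in \cite{WYLZ,WXL}. The use of a global minimizer as a descent direction comes from \cite[Lemma~4.10 and Proposition~4.11]{SAGS}, where it is chosen tangent to the constraint of \eqref{COP}; a similar direction is used in \cite{WXL}. Alignment by a polar factor is standard in low-rank optimization \cite{GJZ}, where Lemma~\ref{lem:complex} has an analogue in the automatic balancing of regularized factorizations \cite{LZT}. For hidden convexity in eigenvalue problems, see \cite{LKB}. What we add is Lemma~\ref{lem:complex} with its direct proof, and the ellipse argument for \eqref{TPM} that it makes possible.

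\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:compare} compares them with the argument of \cite{WXL}, and Section~\ref{sec:con} concludes.

\section{Exactness of the Quadratic Penalty}\label{sec:exact}

\subsection{Preliminaries and Notation}\label{sec:prelim}

We write $P\oplus Q$ for a block diagonal matrix, and $\OrSp(2p)$ for the group of orthogonal symplectic matrices of order $2p$. These are the orthogonal matrices that commute with $J_p$. Put $\bar D=\Diag(d_1,\dots,d_p,d_1,\dots,d_p)$ and
\begin{equation*}
\mathcal E=\bigl\{\bar S\in\Sp(2p,2n):\ A\bar S=J_n\bar SJ_p\tp\bar D\bigr\}.
\end{equation*}
Thus the columns of $\bar S\in\mathcal E$ are normalized symplectic eigenvector pairs for $d_1,\dots,d_p$, and $\bar S\tp A\bar S=\bar D$. Columns $1,\dots,p,n+1,\dots,n+p$ of $S$ form one element of $\mathcal E$.

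\paragraph{Stationary points.}
To treat both problems together, we allow $\beta\in(0,\infty]$ and set $\eps=1/\beta$. The case $\beta=\infty$, $\eps=0$ means \eqref{COP}, with $f_\infty(X)=\frac12\inner{X,AX}$ defined on $\Sp(2p,2n)$. In all cases $f_\beta(XT)=f_\beta(X)$ for $T\in\OrSp(2p)$. Since $A\succ0$ and the domain is closed, $f_\beta$ attains its minimum $f_\beta^*$.

We call $X$ \emph{stationary} if, for some skew-symmetric $L\in\R^{2p\times2p}$,
\begin{equation}\label{eq:stat}
AX=J_nXL,\qquad X\tp J_nX=J_p+\eps L .
\end{equation}
For finite $\beta$ this says that $\nabla f_\beta(X)=AX-\beta J_nX(X\tp J_nX-J_p)$ vanishes, and $X$ is \emph{second-order stationary} if also $\nabla^2f_\beta(X)\succeq0$. For $\beta=\infty$ it is the Lagrange condition. The constraint is regular, because its derivative $Z\mapsto X\tp J_nZ+Z\tp J_nX$ at a feasible $X$ sends $-\frac12XJ_pK$ to $K$ for every skew-symmetric $K$. Global minimizers are therefore stationary in all cases.

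\paragraph{Williamson coordinates.}
The invertible linear substitution $X=SX'$ preserves $X\tp J_nX$ and ranks, and it commutes with right multiplication. Its only effect on $f_\beta$, on $\mathcal E$ and on \eqref{eq:stat} is to replace $A$ by $S\tp AS$. In the proofs we may therefore assume that
\begin{equation}\label{eq:wlog}
A=D\oplus D,\qquad\text{and hence}\qquad AJ_n=J_nA .
\end{equation}

\paragraph{Complex-linear matrices.}
Call $Z\in\R^{2k\times2l}$ \emph{complex-linear} if $J_kZ=ZJ_l$. Equivalently, $Z=\left[\begin{smallmatrix}P&Q\\-Q&P\end{smallmatrix}\right]$, and we identify $Z$ with $P+\mathrm iQ\in\C^{k\times l}$. This identification respects products and turns transposes into conjugate transposes, so $\OrSp(2p)$ becomes the unitary group. For a complex-linear $Z\in\R^{2p\times2p}$, the spectral theorem and the polar decomposition over $\C$ \cite{HornJohnson} read as follows.
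\begin{itemize}
\item[(F1)] If $Z$ is symmetric, then $T\tp ZT=\Lambda\oplus\Lambda$ for some $T\in\OrSp(2p)$ and some real diagonal $\Lambda$ with nondecreasing diagonal.
\item[(F2)] For any such $Z$, singular or not, there is $T\in\OrSp(2p)$ such that $ZT$ is symmetric.
\end{itemize}

\subsection{Stationary Points and Global Minimizers}\label{sec:proofs}

We begin by turning \eqref{eq:stat} into an ordinary Hermitian eigenvalue problem.

\begin{lemma}\label{lem:complex}
Assume \eqref{eq:wlog}. Let $X$ be stationary, with $L$ as in \eqref{eq:stat}, and put $M=J_pL$. Then $X$ and $M$ are complex-linear, $M$ is symmetric, and
\begin{equation}\label{eq:herm}
AX=XM,\qquad X\tp X=I_{2p}-\eps M .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:stat}, $X\tp AX=(J_p+\eps L)L$, that is,
\begin{equation*}
M=X\tp AX+\eps L\tp L .
\end{equation*}
So $M$ is symmetric positive semidefinite. In particular $M=M\tp=LJ_p$, whence $J_pM=-L=MJ_p$. Now $E:=J_nX-XJ_p$ satisfies
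\begin{equation*}
AE=J_n(AX)-(AX)J_p=-XL-J_nXLJ_p=XJ_pM-J_nXM=-EM .
\end{equation*}
Hence $\inner{E,AE}=-\tr(EME\tp)\leq0$, and $A\succ0$ forces $E=0$. Substituting $J_nX=XJ_p$ and $L=-MJ_p$ into \eqref{eq:stat} gives \eqref{eq:herm}.
\end{proof}

The global minimizers of both problems can now be read off.

\begin{proposition}\label{prop:min}
If $d_p<\beta\leq\infty$, the global minimizers of $f_\beta$ are exactly the matrices
\begin{equation}\label{eq:form}
X=\bar S\,\bigl(I_{2p}-\bar D/\beta\bigr)^{1/2}\,T\tp,\qquad \bar S\in\mathcal E,\quad T\in\OrSp(2p).
\end{equation}
If $0<\beta\leq d_p$, every global minimizer has rank less than $2p$. Consequently, \eqref{TPM} and \eqref{COP} are equivalent precisely when $\beta>d_p$.
\end{proposition}

\begin{proof}
Put $m_j=\min\{d_j,\beta\}$ and $\varphi(t)=t-\eps t^2/2$. The function $\varphi$ is strictly increasing for $t\leq\beta$.

Let $X$ be stationary. By Lemma~\ref{lem:complex} and (F1), there is $T\in\OrSp(2p)$ with $T\tp MT=\Lambda\oplus\Lambda$, where $\Lambda=\Diag(\mu_1,\dots,\mu_p)$ and $\mu_1\leq\dots\leq\mu_p$. In terms of the complex columns $u_1,\dots,u_p\in\C^n$ of $XT$, equations \eqref{eq:herm} become
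\begin{equation}\label{eq:cols}
Du_j=\mu_ju_j,\qquad u_j^*u_k=(1-\eps\mu_j)\,\delta_{jk}.
\end{equation}
Thus $\mu_j\leq\beta$. If $\mu_j<\beta$, then $u_1,\dots,u_j$ are nonzero orthogonal eigenvectors of $D$ with eigenvalues at most $\mu_j$, so $d_j\leq\mu_j$. In either case $m_j\leq\mu_j\leq\beta$. By \eqref{eq:stat}, \eqref{eq:herm} and $\|L\|_F=\|M\|_F$,
\begin{equation}\label{eq:value}
f_\beta(X)=\frac12\tr(M-\eps M^2)+\frac\eps4\|L\|_F^2=\sum_{j=1}^p\varphi(\mu_j)\geq\sum_{j=1}^p\varphi(m_j),
\end{equation}
with equality only if $\mu_j=m_j$ for all $j$.

This bound is attained. Indeed, for $\bar S\in\mathcal E$ and $R=\Diag(1-\eps m_1,\dots,1-\eps m_p)^{1/2}$,
\begin{equation*}
f_\beta\bigl(\bar S(R\oplus R)\bigr)=\sum_{j=1}^p\Bigl(d_j(1-\eps m_j)+\frac\eps2m_j^2\Bigr)=\sum_{j=1}^p\varphi(m_j),
\end{equation*}
because $d_j=m_j$ whenever $1-\eps m_j\neq0$. Since a global minimizer exists and is stationary, $f_\beta^*=\sum_j\varphi(m_j)$. In particular, the matrices \eqref{eq:form} are global minimizers when $\beta>d_p$.

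Now let $X$ be any global minimizer, so that $\mu_j=m_j$ for all $j$. If $\beta\leq d_p$, then $u_p=0$ and $X$ is rank-deficient. If $\beta>d_p$, then $\bar S:=XT(I_{2p}-\eps\bar D)^{-1/2}$ is complex-linear, and \eqref{eq:cols} gives $\bar S\tp\bar S=I_{2p}$ and $A\bar S=\bar S\bar D$. Hence $\bar S\in\mathcal E$, and $X$ has the form \eqref{eq:form}.

Finally, the column space of \eqref{eq:form} is that of $\bar S$ for every $\beta\in(d_p,\infty]$, which proves the last assertion.
\end{proof}

\begin{remark}
For $\beta=\infty$ the proof gives $f_\infty^*=d_1+\dots+d_p$, which is the trace minimization theorem. For finite $\beta$, equations \eqref{eq:cols} are the complex form of the description of stationary points in \cite[Proposition~3]{WXL}. Conversely, any solution of \eqref{eq:cols} satisfies \eqref{eq:stat} with $L=-J_p(\Lambda\oplus\Lambda)$.
\end{remark}

We turn to the second part of the main result. Of the results above, it needs only the fact that stationary points are complex-linear.

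\begin{theorem}\label{thm:ellipse}
Let $0<\beta<\infty$, and let $X$ be a stationary point of \eqref{TPM}. Then there is a global minimizer $Y$ such that
\begin{equation}\label{eq:ellipse}
f_\beta(X\cos t+Y\sin t)\leq f_\beta(X)\cos^2t+f_\beta^*\sin^2t\qquad\text{for all }t\in\R,
\end{equation}
and
\begin{equation}\label{eq:curv}
\nabla^2f_\beta(X)(Y,Y)\leq-2\bigl(f_\beta(X)-f_\beta^*\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take any global minimizer $Y$. By Lemma~\ref{lem:complex}, $X$ and $Y$ are complex-linear, and hence so is $H:=X\tp J_nY$. Replacing $Y$ by $YT$ with $T$ from (F2), we may assume that $H$ is symmetric. Since the matrix $L$ in \eqref{eq:stat} is skew-symmetric,
\begin{equation*}
X\tp J_nY+Y\tp J_nX=H-H\tp=0,\qquad
\inner{Y,AX}=\tr(Y\tp J_nXL)=-\tr(HL)=0 .
\end{equation*}
So for $X_t=X\cos t+Y\sin t$ the cross terms vanish:
\begin{align*}
\inner{X_t,AX_t}&=\inner{X,AX}\cos^2t+\inner{Y,AY}\sin^2t,\\
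X_t\tp J_nX_t-J_p&=(X\tp J_nX-J_p)\cos^2t+(Y\tp J_nY-J_p)\sin^2t .
\end{align*}
Convexity of $\|\cdot\|_F^2$ gives \eqref{eq:ellipse}. The two sides of \eqref{eq:ellipse} agree at $t=0$, so their second derivatives there satisfy the same inequality. As $\nabla f_\beta(X)=0$, this is \eqref{eq:curv}.
\end{proof}

Together, the two results describe the landscape of \eqref{TPM}.

\begin{corollary}\label{cor:main}
For $0<\beta<\infty$, each stationary point of \eqref{TPM} is a global minimizer or a saddle point with indefinite Hessian. In particular, all second-order stationary points, and so all local minimizers, are global minimizers. If $\beta>d_p$, they are exactly the matrices \eqref{eq:form}, and each has the same column space as the global minimizer $\bar ST\tp$ of \eqref{COP}.
\end{corollary}

\begin{proof}
If $X$ is stationary and $f_\beta(X)>f_\beta^*$, then \eqref{eq:curv} gives a direction of negative curvature. Any $Z$ of rank one is a direction of positive curvature: since $Z\tp J_nZ=0$, the function $t\mapsto f_\beta(X+tZ)$ is a quadratic polynomial with leading coefficient at least $\frac12\inner{Z,AZ}>0$. The last assertion follows from Proposition~\ref{prop:min}.
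\end{proof}

\subsection{Comparison with the Original Argument}\label{sec:compare}

In \cite{WXL}, the matrix $-X\tp J_nXJ_p$ is reduced to Paige/Van Loan form, $X$ is split into blocks according to the rank of that matrix, and the result is substituted into the gradient, the objective and the Hessian. The solution of \eqref{COP} is taken from the literature. Here the absence of spurious second-order points rests on Lemma~\ref{lem:complex} and Theorem~\ref{thm:ellipse} alone. Their proofs involve no ranks, no comparison of eigenvalues and no formula for the Hessian.

The alignment of $Y$ also supplies a step that is missing from the proof of \cite[Theorem~7]{WXL}. That proof asserts negative curvature along an arbitrary symplectic $\bar S$ with $\bar S\tp A\bar S=\bar D$, but it leaves out the term $\frac\beta2\|X\tp J_n\bar S+\bar S\tp J_nX\|_F^2$ of the Hessian. This term can change the sign. For $n=p=2$, $A=I_4$ and $\beta=2$, we have
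\begin{equation*}
f_\beta\bigl(\Diag(a,b,a,b)\bigr)=h(a)+h(b),\qquad h(s)=s^4-s^2+1 .
\end{equation*}
The point $X=\Diag(1,0,1,0)/\sqrt2$ is stationary, and $f_\beta(X)=7/4>3/2=f_\beta^*$. Yet its curvature along $\bar S=I_4$ is $h''(1/\sqrt2)+h''(0)=2$. Along the aligned minimizer $Y=J_2/\sqrt2$ the curvature is $-1$, in agreement with \eqref{eq:curv}.

\section{Conclusion}\label{sec:con}

The exactness theorem of Wang, Xiao and Liu follows from the identity $J_nX=XJ_p$, which holds at every stationary point in Williamson coordinates. Given this identity, the spectral theorem yields the threshold $\beta>d_p$ and the minimizers of both \eqref{TPM} and \eqref{COP}. The polar decomposition yields a direction of negative curvature at every other stationary point of \eqref{TPM}. Neither step needs a gap between symplectic eigenvalues or any estimate to control the non-compactness of $\Sp(2p,2n)$.

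\end{document}
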